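# Crystallization of lanes in a two-population Mean Field Game with short-range non-local repulsion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two populations exchange their positions in a quadratic Mean Field Game, and agents of different populations are penalized when they are closer than $r$. We study the entropic variational formulation as $r\to0$, for continuous compactly supported data and quadratic final costs, in a regime of strong penalty, small viscosity and distant starting points. The price of the interaction, divided by $r^2$, converges to the integral of a cell energy, which we compute in space dimensions two and three. In dimension three the minimizers crystallize: where the two transversal densities are positive and different, and outside a set of vanishing measure, the cross-section of the less dense population approaches a triangular lattice of explicit spacing. For equal densities the cell problem degenerates, and all periodic edge-to-edge rhombus tilings are optimal. The main tool is a sharp inequality for unions of congruent discs.

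## 1 Introduction

The purpose of this paper is to determine how two crowds that repel each other at short range pass through one another, and at what cost. For $d\ge2$, $t\in[0,1]$ and $\{i,j\}=\{1,2\}$, the model is

$$
\boxed{\begin{cases}-\partial_tu^i-\frac\varepsilon2\Delta u^i+\frac12|\nabla u^i|^2=V*\rho^j,\qquad V=\lambda\mathbf 1_{\{|x|<r\}},\\ \partial_t\rho^i-\frac\varepsilon2\Delta\rho^i-\operatorname{div}(\rho^i\nabla u^i)=0,\\ \rho^i(0)=\rho^i_0,\quad u^i(1)=g^i.\end{cases}}\tag{1.1}
$$

De Pascale and Nenna [9], building on [2], gave a variational formulation of such systems. They simulated, with this potential, two groups that swap places. In their experiments $r$ is comparable to the size of the groups. When $r$ is much smaller, it is cheaper to interpenetrate than to go around, and one can ask which pattern is best.

Segregation in Mean Field Games is studied in [1, 8, 14], and lane formation is discussed in [15, 18]. Segregation at a positive distance in elliptic problems is the subject of [6, 7, 19], where the focus is on regularity and free boundaries. To our knowledge, neither the sharp cost of a crossing nor its optimal cross-section has been determined.

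We work throughout with the Lagrangian problem associated with (1.1):

$$
\boxed{\inf\{J_\lambda(Q^1,Q^2)\ :\ Q^i_0=\rho^i_0\}}\tag{1.2}
$$

where

$$
J_\lambda=\sum_i\Big(\varepsilon\,\mathcal H(Q^i|R^i_\varepsilon)+\int g^i\,dQ^i_1\Big)+\int_0^1\!\!\iint V(x-x')\,dQ^1_t(x)\,dQ^2_t(x')\,dt .
$$

Here $Q^i$ is a probability on continuous paths with marginals $Q^i_t$, $\mathcal H$ is the relative entropy, and $R^i_\varepsilon$ is the Wiener measure of variance $\varepsilon$ started from $\rho^i_0$. The factor $\varepsilon$ makes the entropy equal to the kinetic energy. The *price of crossing* is $\Pi=\inf J_\lambda-\inf J_0$.

Write $n=d-1$ and $x=(y,z)\in\mathbb R^n\times\mathbb R$. Our assumptions are the following.

- **(A1)** $\rho^i_0(x)=\mu^i(x+x^i)$, where $x^1=-x^2=Le_d$ and $\mu^1,\mu^2$ are fixed continuous, compactly supported probability densities.
- **(A2)** $g^i(x)=\frac c2|x-x^i|^2$, with $c>1$ fixed.
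- **(A3)** The parameters vary along a sequence with $r\to0$, $L\to\infty$, $\varepsilon/r^2\to0$ and $\lambda r^{d-2}/L\to\infty$.

We set $\theta=c/(1+c)$ and call $f^i(y)=\int\mu^i(y,z)\,dz$ the transversal densities.

**Remark 1.1.** Without interaction the crowds meet at time $t_*=1/(2\theta)$, and $L\to\infty$ makes the encounter brief. The last two conditions in (A3) say that the noise is small at scale $r$, and that ignoring the other crowd, at a cost of order $\lambda r^d/L$, is worse than stepping aside, at a cost of order $r^2$.

We call a pair $(A,B)$ of closed subsets of $\mathbb R^n$ *separated* if $|a-b|\ge1$ for all $a\in A$, $b\in B$. We call it *periodic* if both sets are nonempty and invariant under a common lattice. Let $d_A$ be the distance to $A$, and $\langle\cdot\rangle$ the mean over the period torus $\mathbb T$. Under (A1)–(A3) we prove (Theorem 5.2) that

$$
\boxed{\frac\Pi{r^2}\to2\theta\int_{\mathbb R^n}\Phi_n(f^1,f^2)\,dy,\qquad \Phi_n(p,q)=\inf\,\langle p\,d_A^2+q\,d_B^2\rangle,}\tag{1.3}
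$$

where the infimum runs over periodic separated pairs.

The core of the paper is the solution of this cell problem for $n=2$ and all weights (Theorem 2.4). If $0<p<q$, the only optimizer is a triangular lattice $A$ together with $B=\{d_A\ge1\}$. This optimizer is stable, which forces the minimizers of (1.2) in $\mathbb R^3$ to crystallize. If $p=q$, the optimizers with $A$ discrete are exactly the rhombus tilings. The case $n=1$ is elementary. In particular, if $f^1=f^2$ and $d\in\{2,3\}$, then $\Pi\sim\frac43\theta r^2$ whatever the profile. We make no claim about non-minimizing solutions of (1.1), or about bounded $L$.

The closest crystallization results are Fejes Tóth's theorem on sums of moments [12] and its extensions [4, 5]. There the competitors are finite sets whose points are counted or penalized. Here they are arbitrary closed sets and points are free of charge, so discreteness is part of the conclusion, and the usual count of sides by Euler's formula is not available. Magazinov [17] proved, in every dimension, that a lattice of covering radius at least $1$ has mean squared distance at least $1/3$. Our identity $\Phi_2(1,1)=2/3$ extends the planar case to arbitrary periodic separated pairs, and we show that this extension fails in high dimension. As tools we use the signed decomposition of [11] and the decomposition of a union of discs from [10]. The induction in Section 3 is in the spirit of [13], and uses intrinsic Delaunay triangulations as in [3].

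Section 2 solves the planar cell problem, assuming an inequality for unions of discs that is proved in Section 3. Section 4 reduces the entropic problem to a static one, and Section 5 passes to the limit. The appendix treats $n=1$ and $n\to\infty$.

## 2 The cell problem

The function $\Phi_n$ is symmetric, nondecreasing, concave and upper semicontinuous. Taking for $A$ a sparse lattice and $B=\{d_A\ge1\}$ gives $\Phi_n(0,q)=0$. Hence $\Phi_n$ is continuous on $[0,\infty)^2$.

In Sections 2 and 3 we take $n=2$. For a nonempty periodic closed set $A$, put

$$
v_A(u)=\langle\mathbf 1_{\{d_A^2<u\}}\rangle,\qquad m_A(u)=\langle(u-d_A^2)_+\rangle=\int_0^uv_A .
$$

If periodic discrete sets $A_j\subset A$ increase to a dense subset of $A$, then $m_{A_j}\to m_A$ and $v_{A_j}\to v_A$ by monotone convergence.

Let $\Lambda_l$ be the triangular lattice of side $2l$, let $R_l=2l/\sqrt3$ be its covering radius, and let $m_l,v_l$ be the corresponding functions. To a length $l$ we always attach

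$$
h=\sqrt{(1-l^2)_+},\qquad\beta=\arcsin h,
$$

and similarly $h_i$ to $l_i$.

### 2.1 Delaunay decompositions

For a triangle $\Delta$ with angles $\alpha_i$ and circumradius $R$, let $l_i=R\sin\alpha_i$ be the half-sides. Let $H_i=R\cos\alpha_i$ be the signed distances from the circumcentre to the sides, so that $\sum l_iH_i=|\Delta|$. A side shared by two triangles satisfies the Delaunay condition exactly when $H+H'\ge0$. For a locally bounded Borel function $\phi$ set

$$
G_\phi(l,H)=2l\int_0^H\!\!\int_0^1\phi\big(t\sqrt{l^2+s^2}\big)\,t\,dt\,ds,\qquad I_\phi(\Delta)=\sum_iG_\phi(l_i,H_i).
$$

**Lemma 2.1.** *If $A$ is periodic and discrete, then $\int_{\mathbb T}\phi(d_A)=\sum_\Delta I_\phi(\Delta)$, summed over one period of a Delaunay triangulation. For every triangle,*

$$
I_{t^2}(\Delta)=\tfrac13\Big(\sum l_i^2-R^2\Big)|\Delta|\le\tfrac5{12}R^2|\Delta|,\tag{2.1}
$$

*with equality only for equilateral triangles. If $\phi(t)=(\frac12-k-t^2)\mathbf 1_{\{t<1\}}+\gamma$ and $R\ge1$, then*

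$$
I_\phi(\Delta)=\gamma|\Delta|-\frac{k\pi}2+\sum_i\operatorname{sgn}(H_i)F(l_i),\qquad F(l)=\tfrac13lh^3+k(\beta-lh).\tag{2.2}
$$

*Proof.* Joining a Voronoi edge to its two centres gives a kite, on which $\phi(d_A)$ has integral $G_\phi(l,H)+G_\phi(l,H')$. The kites tile the plane, which proves the first claim.

Next, $G_{t^2}(l,H)=lH(l^2/2+H^2/6)$. The identity in (2.1), which appears in [11], then follows from

$$
\sum\sin^3\alpha_i\cos\alpha_i=\Big(\sum\sin^2\alpha_i-\tfrac32\Big)\sum\sin\alpha_i\cos\alpha_i .
$$

The inequality is the classical bound $\sum\sin^2\alpha_i\le9/4$.

For (2.2), note that $|H_i|\ge h_i$. If $H\ge h$, splitting the integral at $s=h$ gives $G_\phi(l,H)=\gamma lH+F(l)-k\arctan(H/l)$. Finally, $G_\phi$ is odd in $H$, and $\sum\arctan(H_i/l_i)=\pi/2$. ∎

In particular $\langle d_{\Lambda_l}^2\rangle=\frac59l^2$. Taking $k=-\frac16$ and $\gamma=0$, we also find

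$$
D(l):=m_l(1)-\tfrac13v_l(1)=\begin{cases}\frac23-\frac59l^2,&l\le\frac{\sqrt3}2,\\[1mm] \dfrac{\pi-6\beta+6lh+12lh^3}{12\sqrt3\,l^2},&l\ge\frac{\sqrt3}2.\end{cases}\tag{2.3}
$$

The next lemma eliminates $B$ from the problem.

**Lemma 2.2.** *Every periodic separated pair satisfies*

$$
\langle d_B^2\rangle\ge\big\langle(\tfrac23-d_A^2)\mathbf 1_{\{d_A<1\}}\big\rangle=m_A(1)-\tfrac13v_A(1).\tag{2.4}
$$

*If $A$ is discrete, one may add $\frac1{3|\mathbb T|}\sum_\Delta(1-R^2)_+|\Delta|$ to the right-hand side. Equality holds in (2.4) if $A=\Lambda_l$ with $l>\sqrt3/2$ and $B=\{d_A\ge1\}$.*

*Proof.* By approximation we may take $A$ discrete. Dilating the pair by factors decreasing to $1$, we may also assume that no Delaunay circumradius equals $1$. Let $U=\{d_A<1\}$ and consider the convex function

$$
\psi(y)=\tfrac12\big(|y|^2+(1-d_A(y)^2)_+\big)=\max\Big\{\tfrac12|y|^2,\ \max_{a\in A}\big(a\cdot y+\tfrac12(1-|a|^2)\big)\Big\}.
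$$

On $B$ we have $\psi(b)=|b|^2/2$. The subgradient inequality therefore gives

$$
d_B(x)^2\ge|x-y|^2+(1-d_A(y)^2)_+\qquad\text{for }x\in\partial\psi(y).\tag{2.5}
$$

Almost every $x$ belongs to $\partial\psi(y)$ for exactly one $y$. We use three kinds of pieces, which are thus essentially disjoint.

- If $y\in\partial U$ has a single nearest point $a\in A$, then $\partial\psi(y)=[a,y]$. These segments form circular sectors, on which the right-hand side of (2.5) has mean $\frac16$.
- If $y\in\partial U$ has two nearest points $a,a'$, with $|a-a'|=2l$, we call $y$ a corner. Then $\partial\psi(y)$ is the triangle $aa'y$, and the integral is $lh(l^2/6+h^2/2)$.
- If $y$ is the circumcentre of a Delaunay triangle $\Delta$ with $R<1$, then $\Delta\subset\partial\psi(y)$, and the integral is $(1-\frac13\sum l_i^2)|\Delta|$.

Now integrate $\phi(d_A)=\frac23-d_A^2$ over $U$. The set $U$ is tiled by the same sectors and by the kites over the Voronoi edges clipped to $U$. On a sector the mean is $\frac16$. Each clipped edge ends at a corner or at a circumcentre with $R<1$, and we group the terms $G_\phi$ by endpoints. A corner contributes

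$$
G_\phi(l,h)=lh\big(\tfrac23-\tfrac{l^2}2-\tfrac{h^2}6\big)=lh\big(\tfrac{l^2}6+\tfrac{h^2}2\big).
$$

By (2.1), a triangle contributes $(\frac23-\frac13\sum l_i^2+\frac13R^2)|\Delta|$. Comparing the two computations proves the inequality with its additional term.

In the last case of the statement there are no triangles with $R<1$. The sectors and corner triangles cover $U$ up to a null set, and (2.5) is an equality on them because $y\in B$. ∎

### 2.2 Analysis of the optimal pairs

We need to know that, among unions of unit discs covering a given fraction of the plane, the triangular arrangement minimizes $m_A(1)$. The precise statement is the following, and its proof is postponed to Section 3.

**Proposition 2.3.** *For $l>\sqrt3/2$ let $\kappa(l)=\frac12+\frac{lh(3-2h^2)}{\pi-6\beta}$. Every nonempty periodic closed set $A\subset\mathbb R^2$ satisfies*

$$
m_A(1)-m_l(1)\ge\kappa(l)\,\big(v_A(1)-v_l(1)\big).
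$$

Let $0<p\le q$ and $E(l)=\frac59pl^2+qD(l)$. For $l\ge\sqrt3/2$, differentiating (2.3) gives

$$
E'(l)=\frac{10}9\,l\Big(p-q\,\frac{\sqrt3\,S(l)}{20\,l^4}\Big),\qquad S(l)=\pi-6\beta+18lh-12lh^3 .
$$

For $l<1$ we have $S\ge\pi$ and $S'=12(6h-4h^3-1/h)\le6$, while $S=\pi$ for $l\ge1$. So $\sqrt3S/(20l^4)$ decreases strictly from $1$ to $0$, and the equation

$$
\frac{\sqrt3\,S(l_*)}{20\,l_*^4}=\frac pq\tag{2.6}
$$

has a unique solution $l_*=l_*(p/q)\ge\sqrt3/2$, which is continuous in $p/q$. It minimizes $E$ on $(0,\infty)$. If $p<q$, then $l_*>\sqrt3/2$, and $E$ is strictly decreasing before $l_*$ and strictly increasing after it.

We say that $A$ is *$(\eta,l)$-triangular at $x$* if $|d_A-d_\Lambda|<\eta$ on the closed disc of centre $x$ and radius $1/\eta$, for some isometric copy $\Lambda$ of $\Lambda_l$.

**Theorem 2.4.** *Let $0<p\le q$.*

1. *We have $\Phi_2(p,q)=\frac59pl_*^2+qD(l_*)$. In particular $\Phi_2(p,p)=\frac23p$, and $\Phi_2(p,q)=\big(\frac{5\pi pq}{27\sqrt3}\big)^{1/2}$ if $p/q\le\sqrt3\pi/20$.*
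2. *Let $p<q$. For every $\eta>0$ there is $\delta>0$ such that, in any periodic separated pair of energy at most $\Phi_2(p,q)+\delta$, the set $A$ is $(\eta,l_*)$-triangular outside a set of density at most $\eta$. Up to isometry, the only optimal pair is $A=\Lambda_{l_*}$, $B=\{d_A\ge1\}$.*
3. *Let $p=q$. A periodic pair with $A$ discrete is separated and optimal if and only if $A$ and $B$ are the two colour classes of the vertices of an edge-to-edge tiling by rhombi of side $1$.*

*Proof.* **Value.** Given a periodic separated pair, choose $l>0$ with $m_l(1)=m_A(1)$. This is possible because $0<m_A(1)<1$. Let $w=m_A-m_l$. For $1\le u<R_l^2$, Proposition 2.3 applied to $A/\sqrt u$ and $l/\sqrt u$ gives

$$
v_A(u)-v_l(u)\le\frac{w(u)}{u\,\kappa(l/\sqrt u)}\le2w(u)_+ .
$$

For $u\ge R_l^2$ we have $v_l(u)=1$, so the left-hand side is nonpositive. Since $w(1)=0$ and $w'=v_A-v_l$ almost everywhere, Gronwall's lemma yields

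$$
v_A(1)\le v_l(1),\qquad w\le0\ \text{ on }[1,\infty).\tag{2.7}
$$

For large $u$ we have $w(u)=\frac59l^2-\langle d_A^2\rangle$. Together with Lemma 2.2, this gives

$$
\langle d_A^2\rangle\ge\tfrac59l^2,\qquad\langle d_B^2\rangle\ge D(l).\tag{2.8}
$$

The energy is therefore at least $E(l)\ge E(l_*)$. If $p<q$, the bound is attained by Lemma 2.2. If $p=q$, it is attained by alternating parallel lines at distance $1$.

**Stability.** Let $p<q$ and $R_*=R_{l_*}>1$. Suppose that the claim fails for some $\eta$ along a minimizing sequence $(A_j,B_j)$. By (2.8) the associated numbers $l_j$ tend to $l_*$, and $\langle d_{A_j}^2\rangle\to\frac5{12}R_*^2$. At $u=R_{l_j}^2$, inequality (2.7) reads $\langle\min(d_{A_j},R_{l_j})^2\rangle\ge\frac59l_j^2$. Hence

$$
\langle(d_{A_j}^2-R_*^2)_+\rangle\to0 .
$$

Distance functions are 1-Lipschitz. So if $\sigma_j\to0$ slowly enough, the $1/\sigma_j$-neighbourhood of $Z_j=\{d_{A_j}\ge R_*+\sigma_j\}$ has vanishing density. Let $A_j'$ be a periodic, discrete, $\sigma_j$-dense subset of $A_j\cup Z_j$. Then $d_{A_j'}\le R_*+2\sigma_j$ everywhere, and $|d_{A'_j}-d_{A_j}|\le\sigma_j$ at distance more than $R_*+1$ from $Z_j$.

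It follows that $\langle d_{A_j'}^2\rangle\to\frac5{12}R_*^2$, while all Delaunay circumradii of $A_j'$ are at most $R_*+2\sigma_j$. By (2.1), outside a set of vanishing density the plane is covered by *good* Delaunay triangles, whose half-sides are all $l_*+o(1)$.

By Fubini's theorem we can pick points $x_j$ at which $A_j$ is not $(\eta,l_*)$-triangular, and discs centred at $x_j$ with radii tending to infinity, that miss $Z_j$ and are covered by good triangles up to area $o(1)$. Along a subsequence, $d_{A_j}(x_j+\cdot)\to d_{A_\infty}$ locally uniformly. The good triangles converge to a tiling by equilateral triangles of side $2l_*$, whose vertices lie in $A_\infty$ and whose open circumdiscs miss $A_\infty$. Such a tiling is edge-to-edge, and $A_\infty$ is its vertex set. This contradicts the choice of $x_j$.

For an optimal pair, letting $\eta\to0$ and using periodicity shows that $A$ is a copy of $\Lambda_{l_*}$. Then $B=\{d_A\ge1\}$, since a proper closed subset of this set costs strictly more.

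**Equal weights.** For discrete $A$, Lemma 2.2 gives

$$
\langle d_A^2+d_B^2\rangle\ge\tfrac23+\big\langle(d_A^2-\tfrac23)\mathbf 1_{\{d_A\ge1\}}\big\rangle+\frac1{3|\mathbb T|}\sum_\Delta(1-R^2)_+|\Delta| .
$$

Optimality forces every circumradius to equal $1$. It also forces $B$ to be all of $\{d_A\ge1\}$, which is the set of circumcentres. The nondegenerate kites are then unit rhombi.

Conversely, take a rhombus tiling. The neighbours of each $b\in B$ form a polygon inscribed in the unit circle around $b$. These polygons tile the plane with $H=H'>0$ on each edge, so they form the Delaunay tiling of $A$, and the pair is separated. On half a rhombus, the integral of $d_A^2+d_B^2$ is at most $lh(\frac{l^2}2+\frac{h^2}6)+lh(\frac{l^2}6+\frac{h^2}2)=\frac23lh$. ∎

## 3 Unions of unit discs

Fix $\ell\in(\sqrt3/2,1)$. Set $\kappa=\kappa(\ell)$, $k=\kappa-\frac12>0$ and $\gamma=\kappa v_\ell(1)-m_\ell(1)$. Let $\phi$ be the function in (2.2), and write $I=I_\phi$. Proposition 2.3 for $l=\ell$ says that $\langle\phi(d_A)\rangle\ge0$. We first treat two classes of single triangles, and then reach the others by a deformation.

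**Lemma 3.1.** *We have $\gamma>0$. Moreover, $I(\Delta)\ge0$ if $R\le1$, and also if $\Delta$ is non-obtuse with all $l_i\le1$.*

*Proof.* **Equilateral and small triangles.** Direct computation gives, for $l<1$,

$$
F'(l)=-2h\big(\kappa-\tfrac23h^2\big),\qquad F''(l)=\frac{2l}h(\kappa-2h^2).
$$

For an equilateral triangle of half-side $l\in[\sqrt3/2,1]$ we have $I=\sqrt3l^2(\gamma-\Gamma(l))$, where

$$
\Gamma(l)=\frac{k\pi/2-3F(l)}{\sqrt3\,l^2},\qquad\sqrt3\,l^3\,\Gamma'(l)=lh(3-2h^2)-k(\pi-6\beta).
$$

Since $lh(3-2h^2)=\sin2\beta+\frac14\sin4\beta$, the last expression increases with $\beta\in[0,\pi/6]$. It vanishes at $l=\ell$, so $\Gamma\le\Gamma(\ell)=\gamma$, and these triangles have $I\ge0$. The endpoints give $\gamma\ge\Gamma(1)>0$ and $\gamma\ge\Gamma(\sqrt3/2)=k-\frac1{12}$. For any triangle with $R\le1$, (2.1) now gives $I\ge(\gamma-k+\frac1{12})|\Delta|\ge0$.

**First variation.** The non-obtuse triangles with $l_i\le1\le R$, together with the three degenerate ones of type $(0,1,1)$, form the compact set

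$$
\Big\{(l_i)\in[0,1]^3:\ \sum\arcsin l_i\ge\pi\Big\}.
$$

On this set $I=\gamma|\Delta|-k\pi/2+\sum F(l_i)$, which vanishes at the degenerate points. Suppose that the minimum is negative. A minimizer then has $R>1$ and is not equilateral. Since $\partial|\Delta|/\partial l_i=2H_i$,

$$
\frac{\partial I}{\partial l_i}=2\gamma H_i-2h_i\big(\kappa-\tfrac23h_i^2\big).
$$

This is positive at $l_i=1$, so the minimizer is an interior point.

Put $P_i=H_i/h_i>1$. Since $H_i^2-h_i^2=R^2-1$, longer sides have larger $P_i$, and each $P_i$ solves

$$
\gamma P+\frac23\,\frac{R^2-1}{P^2-1}=\kappa .\tag{3.1}
$$

The left-hand side is strictly convex for $P>1$. So the $P_i$ take exactly two values $a<b$. Subtracting the two equations gives $\frac23(R^2-1)=\gamma(a^2-1)(b^2-1)/(a+b)$.

**Second variation.** Vary the half-sides by $\delta l_i=H_i\xi_i$. From $\sum\arcsin(l_i/R)=\pi$ we get $\delta R/R=\sum\xi_i/\sum\tan\alpha_i$. Also $H_i\delta H_i=R\,\delta R-l_i\delta l_i$. Using (3.1), the Hessian of $I$ divided by $R^2$ is

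$$
\mathcal Q(\xi)=\sum_i\tau_i\sin(2\alpha_i)\,\xi_i^2+\frac{2\gamma(\sum\xi_i)^2}{\sum\tan\alpha_i},\qquad\tau_i=\gamma(P_i^2-1)-\tfrac43h_i^2P_i .
$$

Substituting $h_i^2=(R^2-1)/(P_i^2-1)$, the two values of $\tau_i$ are

$$
\tau_a=-\gamma\,\frac{b-a}{a+b}\,(a^2+2ab+1),\qquad\tau_b=\gamma\,\frac{b-a}{a+b}\,(b^2+2ab+1).
$$

If $P_1=P_2=a$, then $\mathcal Q(1,-1,0)<0$. Otherwise we may assume $P_1=a$ and $P_2=P_3=b$. Then $\alpha_2=\alpha_3=\alpha\in(\pi/3,\pi/2)$ and $\alpha_1=\pi-2\alpha$, so

$$
\sin2\alpha_1>\sin2\alpha,\qquad\sin2\alpha_1\sum\tan\alpha_i=8\sin^4\alpha>\tfrac92 .
$$

- If $b\le2a$, then $2\tau_a+\tau_b<0$, and $\mathcal Q(2,-1,-1)<2(2\tau_a+\tau_b)\sin2\alpha<0$.
- If $b>2a$, then $b-a>1$, so $\tau_a<-\gamma$, and $\mathcal Q(1,0,0)<(\tau_a+\frac49\gamma)\sin2\alpha_1<0$.

Every case contradicts minimality. ∎

A *complex* is a finite family of triangles with $R\ge1$, some of whose sides are glued in pairs of equal length, such that

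- $H+H'\ge0$ for each glued pair;
- $l\le1$ and $H\ge0$ for each free side.

No embedding in the plane is required.

If we delete all triangles with $R\le1$ from a complex, or from a Delaunay triangulation of $\mathbb T$, what remains is a complex. Indeed, a newly freed side has $l\le1$ and $H^2>1-l^2\ge H'^2$, where $H'$ refers to the deleted triangle. Together with $H+H'\ge0$, this gives $H>0$.

**Lemma 3.2.** *Every complex satisfies $\sum I(\Delta)\ge0$.*

*Proof.* We use induction on the number of triangles plus the number of glued pairs. Given a complex, let $l_0\in(0,1]$ be a lower bound for its half-sides. We minimize $\sum I$ among complexes with the same two numbers and with all half-sides at least $l_0$.

**A minimizer exists.** By (2.2), a bound on $\sum I$ bounds the total area. Among the triangles of largest circumradius, take one whose longest side is maximal. If it is obtuse, that side is glued with $H'\ge-H>0$. The neighbour then also has the largest circumradius, and has this side as a longest side, so it is acute. Thus the largest circumradius is attained by a non-obtuse triangle, whose area is at least $l_0R\sum\cos\alpha_i\ge l_0R$.

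All circumradii are therefore bounded. Since $|\Delta|=2l_1l_2l_3/R$, no triangle degenerates. There are finitely many gluing patterns, the constraints are closed and $I$ is continuous, so the minimum is attained.

**Reducible cases.** If the minimizer has triangles with $R=1$, delete them, and conclude by Lemma 3.1 and induction. If a glued pair has $l\le1$ and $H,H'\ge0$, unglue it and use induction. If there is no glued pair, use Lemma 3.1.

**No other case occurs.** Otherwise all circumradii exceed $1$, there is a glued pair, and

$$
\text{every glued pair has } l>1\ \text{ or }\ HH'<0.\tag{3.2}
$$

In the second alternative the side is the longest side of an obtuse triangle. So all glued sides have $l>l_0$. Under (3.2) the terms $\operatorname{sgn}(H)F(l)$ of the glued sides vanish or cancel, and

$$
\sum I=\gamma\cdot(\text{total area})+\sum_{\text{free sides}}F(l)-\frac{k\pi}2\,\#\{\text{triangles}\}.\tag{3.3}
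$$

Choose a glued pair and keep all other lengths fixed. By Heron's formula, the total area is strictly concave in the squared length of this pair, even if its two sides belong to the same triangle. Hence an arbitrarily small change of that length lowers the area. Strict inequalities survive the change, including $H>0$ on free sides. Only the pairs with $H+H'=0$ need repair.

Before the change, group together the triangles connected through such pairs. When we cross these sides successively without turning back, the triangles unfold into one circle, and the arc ahead of us gets strictly shorter. So there are no cycles, and each group unfolds to a convex polygon inscribed in a circle.

After the change, each group is a nearby strictly convex polygon. Replace its triangulation by a Delaunay triangulation. This preserves the area, the free sides and the numbers of triangles and pairs. The new circumcircles are close to the old one, so $R>1$, and the strict inequalities on the sides of the polygon persist.

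On a new diagonal, $H+H'$ is nonnegative and small. If $l\le1$, then $|H|$ and $|H'|$ are bounded away from zero, so (3.2) holds. Also $l>l_0$, since a diagonal of an inscribed polygon is longer than one of its sides. We have built a competitor for which (3.3) is smaller, a contradiction. ∎

*Proof of Proposition 2.3.* Let $l=\ell<1$ and let $A$ be discrete. The Delaunay triangles with $R\le1$ have $I\ge0$, and the others form a complex. Lemmas 2.1 and 3.2 give $\langle\phi(d_A)\rangle\ge0$. General sets follow by approximation. For $l\ge1$ the claim is $m_A(1)\ge\frac12v_A(1)$, which follows by letting $\ell\uparrow1$. ∎

## 4 The entropic problem

We return to any $d\ge2$ and assume (A1)–(A3). Tilting $R^i_\varepsilon$ by $e^{-g^i(X_1)/\varepsilon}$, conditionally on $X_0$, gives the law $\bar Q^i$ of

$$
dX_t=-\frac\theta{1-\theta t}(X_t-x^i)\,dt+\sqrt\varepsilon\,dW_t ,
$$

and $J_0-\inf J_0=\varepsilon\sum_i\mathcal H(Q^i|\bar Q^i)$. We change variables by

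$$
s=\frac{\theta t}{1-\theta t}\in[0,c],\qquad X^i_t=\frac{Z^i_s+(s-1)x^i}{1+s}.
$$

Under $\bar Q^i$, the process $Z^i$ is a Brownian motion of variance $\sigma^2=\varepsilon/\theta$ started from $\mu^i$. The meeting time $t_*$ becomes $s=1$. With $\mathbb P=Q^1\otimes Q^2$, the excess $\mathcal E=J_\lambda-\inf J_0$ is

$$
\mathcal E=\varepsilon\sum_i\mathcal H(Q^i|\bar Q^i)+\frac\lambda\theta\int_0^c\mathbb P\big(|Z^1_s-Z^2_s+2L(s-1)e_d|<(1+s)r\big)\frac{ds}{(1+s)^2}.\tag{4.1}
$$

We use Girsanov's theorem under finite entropy [16]. It states that if $\mathcal H(Q^i|\bar Q^i)<\infty$, then under $Q^i$ there are a Brownian motion $W^i$ and an absolutely continuous process $\xi^i$, with $\xi^i_0=0$, such that

$$
Z^i_s=Z^i_0+\xi^i_s+\sigma W^i_s,\qquad\varepsilon\mathcal H(Q^i|\bar Q^i)=\frac\theta2\,\mathbb E\int_0^c|\dot\xi^i_s|^2ds.\tag{4.2}
$$

Let $Y^i\in\mathbb R^n$ be the transversal part of $Z^i$. Then $Y^i_0$ has density $f^i$, and the transversal position at time $t_*$ is $Y^i_1/2$.

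**Lemma 4.1.** *Fix $\eta\in(0,1)$. If $A^1,A^2\subset\mathbb R^n$ are nonempty closed sets at distance at least $2(1+\eta)r$, then*

$$
\Pi\le\frac\theta{2(1-\eta)}\sum_i\int f^id_{A^i}^2\,dy+o(r^2).
$$

*Proof.* Let $\xi^i$ move $Y^i_0$ at constant speed to a measurably chosen nearest point of $A^i$ during $[0,1-\eta]$, and stay constant afterwards. Let $Q^i$ be the law of $Z^i_0+\xi^i+\sigma W$, with $W$ conditioned on the event $\sup_s|\sigma W_s|\le\eta r/2$. This event is symmetric, and its probability tends to $1$. The Cameron–Martin formula, whose linear term has mean zero by symmetry, gives the stated entropy cost.

For $|s-1|\le\eta$ we have $|Y^1_s-Y^2_s|\ge(2+\eta)r$. For the other $s$, the last coordinate of the vector in (4.1) has modulus at least $2L\eta-C$. So the interaction eventually vanishes. ∎

Conversely, pairs of low energy are almost separated.

**Lemma 4.2.** *Suppose that $\mathcal E=O(r^2)$. There are numbers $\varrho=2r(1-o(1))$ and $M\to\infty$ with $M^3r\to0$, and closed sets $A^1,A^2\subset\mathbb R^n$ at distance at least $\varrho$, such that $\mathbb P(Y^i_1\notin A^i)\to0$ and*

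$$
2\theta r^2\int\mathsf e\,dy\le\mathcal E+o(r^2),\qquad\mathsf e:=\sum_if^i\min(d_{A^i}/\varrho,M)^2 .
$$

*Proof.* By (4.2) and $\sigma=o(r)$,

$$
\frac\theta2\sum_i\mathbb E|Z^i_1-Z^i_0|^2\le\mathcal E+o(r^2).\tag{4.3}
$$

Fix a small $\eta>0$. Call a path regular if $|Z_1-Z_0|\le1$, and $|Z_s-Z_1|\le\eta r$ whenever $|s-1|\le L^{-1/2}$. By (4.2), the supremum of $|Z_s-Z_1|^2$ over this interval has mean $O(r^2L^{-1/2})$. So paths are regular with probability $1-o(1)$. Let $\nu^i$ be the law of $Y^i_1$ restricted to regular paths. It is supported in a fixed ball.

Take two regular paths with $|Y^1_1-Y^2_1|<(2-4\eta)r$. The times at which $|(Z^1_1-Z^2_1)\cdot e_d+2L(s-1)|\le\eta r$ form an interval of length $\eta r/L$, on which $|s-1|\le C/L$. At those times the norm in (4.1) is less than $(2-\eta)r$, so the two paths interact. Hence, by (A3),

$$
\nu^1\otimes\nu^2\big(|y-y'|<(2-4\eta)r\big)\le\frac{CrL}{\eta\lambda}=:\zeta^3r^n,\qquad\zeta\to0 .
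$$

Partition $\mathbb R^n$ into cubes of diameter $\eta r$. Call a cube $i$-heavy if its $\nu^i$-mass is at least $\zeta r^n$. The other cubes carry $\nu^i$-mass $O(\zeta)$. There are at most $\zeta r^{-n}$ pairs consisting of a 1-heavy and a 2-heavy cube at distance less than $(2-6\eta)r$. Let $\Sigma$ be the union of the cubes in these pairs.

For any $K\ge1$, a path with $Y^i_1\in\Sigma$ either starts within $Kr$ of $\Sigma$ or travels at least $Kr$. By (4.3) and the boundedness of $f^i$,

$$
\mathbb P(Y^i_1\in\Sigma)\le C\zeta K^n+CK^{-2}.
$$

This probability therefore tends to $0$.

Let $A^i$ be the closure of the union of the $i$-heavy cubes outside $\Sigma$. The two sets are at distance at least $\varrho=(2-6\eta)r$, and $\mathbb P(Y^i_1\notin A^i)\to0$. Now let $\eta\to0$ slowly, and choose $M\to\infty$ so slowly that $M^3r\to0$ and $M^2\,\mathbb P(Y^i_1\notin A^i)\to0$. Since $|Y^i_1-Y^i_0|\ge d_{A^i}(Y^i_0)$ when $Y^i_1\in A^i$, the claim follows from (4.3). ∎

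## 5 The short-range limit

It remains to compare arbitrary separated pairs with periodic ones.

**Lemma 5.1.** *Let $p,q>0$ and $M\ge9$, and let $(A,B)$ be separated. Let $\bar e$ be the mean of $p\min(d_A,M)^2+q\min(d_B,M)^2$ over a cube of side $N\ge CM$. There is a periodic separated pair, with this cube as period cell, whose energy is at most*

$$
(1+C/M)\,\bar e+CM^3/N .
$$

*It coincides with $(A,B)$ within distance $M/3$ of $x$, for all $x$ in the cube except a proportion $C\bar e/M^2+CM/N$. Here $C=C(n,p,q)$.*

*Proof.* Let $\bar d=\max(d_A,d_B)$ and $O=\{\bar d\ge M\}$. Keep $A$ and $B$ only in $\{d_O\ge3\}$. In $\{d_O\le2\}$ insert the sets $\{y_1\in2\mathbb Z\}$ and $\{y_1\in2\mathbb Z+1\}$ respectively. The new pair is separated, and its distance functions are at most $\min(d_A,M)+4$ and $\min(d_B,M)+4$.

If $\bar d(x)<M/3$, then $d_O(x)>2M/3$, so nothing has changed within distance $M/3$ of $x$. The other points form a proportion at most $C\bar e/M^2$ of the cube, and there the integrand has grown by at most $CM$.

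Finally, keep only the points of the cube at distance at least $1$ from its boundary, and repeat periodically. This affects a layer of width $O(M)$, in which the distances remain $O(M)$. ∎

**Theorem 5.2.** *Assume (A1)–(A3).*

1. *For every $d\ge2$, $\ \Pi/r^2\to2\theta\int\Phi_{d-1}(f^1,f^2)\,dy$.*
2. *Let $d=3$, and let $(Q^1,Q^2)$ minimize (1.2), possibly up to $o(r^2)$. There are closed sets $A_r\subset\mathbb R^2$ such that the transversal position of the first population at time $t_*$ lies in $rA_r$ with probability tending to $1$. Moreover, for every $\eta>0$, the set of $y\in\{0<f^1<f^2\}$ for which $A_r$ is not $\big(\eta,\,l_*(f^1(y)/f^2(y))\big)$-triangular at $y/(2r)$ has Lebesgue measure tending to $0$.*

Thus, near the transversal position $y/2$, the less dense population crosses on a triangular lattice of side $2l_*r$, with $l_*$ given by (2.6).

*Proof.* **Upper bound.** Cover the supports of the $f^i$ by finitely many cubes $K$ of a fine grid. For each $K$, choose a periodic separated pair that is optimal up to $\eta$ for the weights $(\max_Kf^1,\max_Kf^2)$. Dilate it by $2(1+\eta)r$, and keep its part in $K$ at distance at least $2(1+\eta)r$ from $\partial K$. Apply Lemma 4.1 to the unions of these sets. The boundary layers contribute $O(r^3)$, so

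$$
\limsup\frac\Pi{r^2}\le\frac{2\theta(1+\eta)^2}{1-\eta}\sum_K|K|\Big(\Phi_n\big(\max_Kf^1,\max_Kf^2\big)+\eta\Big).
$$

Let $\eta\to0$ and refine the grid.

**Lower bound.** Take pairs with $\mathcal E\le\Pi+o(r^2)$ and apply Lemma 4.2. On a closed cube $K\subset\{f^1f^2>0\}$, use Lemma 5.1 for $(A^1/\varrho,A^2/\varrho)$ with the weights $(\min_Kf^1,\min_Kf^2)$. This gives

$$
\liminf\int_K\mathsf e\ge|K|\,\Phi_n\big(\min_Kf^1,\min_Kf^2\big).
$$

Since $\Phi_n$ is continuous and vanishes on the axes,

$$
\liminf\int_U\mathsf e\ge\int_U\Phi_n(f^1,f^2)\qquad\text{for every open }U\subset\mathbb R^n.\tag{5.1}
$$

Taking $U=\mathbb R^n$ completes the proof of the first claim.

**Crystallization.** We now know that $\int\mathsf e\to\int\Phi_2(f^1,f^2)$. Applying (5.1) to the interior and the exterior of a square $K$ shows that $\int_K\mathsf e\to\int_K\Phi_2(f^1,f^2)$. Set $A_r=A^1/(2r)$, so that $Y^1_1/2\in rA_r$ with probability tending to $1$.

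Let $0<\eta'<\eta/4$. Take $y_0$ with $0<p=f^1(y_0)<q=f^2(y_0)$, and let $\delta$ correspond to $\eta'$ in Theorem 2.4. If $K$ is a small enough square centred at $y_0$, the periodic pair given by Lemma 5.1 for the weights $(p,q)$ eventually has energy at most $\Phi_2(p,q)+\delta$. By Theorem 2.4, and since $M\to\infty$, the set $A^1/\varrho$ is then $(\eta',l_*(p/q))$-triangular at $y/\varrho$ for all $y\in K$ outside a proportion $\eta'+o(1)$.

The function $l_*$ is continuous and $\varrho/(2r)\to1$. So, for small $K$, the property in the statement holds at these $y$. By Vitali's covering theorem, finitely many disjoint such squares cover $\{0<f^1<f^2\}$ up to measure $\eta'$. Letting $\eta'\to0$ concludes the proof. ∎

## Appendix A. The cell problem on the line and in high dimension

**Proposition A.1.** *Let $0<p\le q$. Then $\Phi_1(p,q)=(p+q)/3$ if $q\le2p$, and $\Phi_1(p,q)=(pq^2/4)^{1/3}$ if $q\ge2p$.*

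*Proof.* Enlarging the sets lowers the energy. So we may assume that $A$ and $B$ consist of alternating closed intervals with gaps of length $1$. Take consecutive intervals of $A$ and $B$, with half-lengths $a$ and $b$. The mean energy between their midpoints is

$$
\frac{p(1+b)^3+q(1+a)^3}{3(1+a+b)} .
$$

Thus $\Phi_1$ is the minimum of this expression over $a,b\ge0$. At a minimum point, the derivative in $a$ has the sign of $q(1+a)^2-\Phi_1$, which is positive because $\Phi_1\le(p+q)/3$. Hence $a=0$, and then $(1+b)^3=\max(1,q/(2p))$. ∎

**Proposition A.2.** *We have $\Phi_n(1,1)\to\frac12$ as $n\to\infty$.*

*Proof.* The lower bound follows from $d_A+d_B\ge1$. For the upper bound, let $\chi$ be the triangular wave with slopes $\pm1$ and range $[-b,b]$, where $b=n^{-1/4}$. The function $T(y)=n^{-1/2}\sum_j\chi(y_j)$ is 1-Lipschitz. So $A=\{T\ge\frac12\}$ and $B=\{T\le-\frac12\}$ form a periodic separated pair. For uniform $y$, the $\chi(y_j)$ are independent and uniform on $[-b,b]$, and $\langle T^2\rangle\to0$.

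Fix $t>\frac12$, and move each coordinate uphill by $\min(t/\sqrt n,\,b-\chi(y_j))$. This move has length at most $t$. It raises $T$ by an amount that is at most $t$ and has mean $t-t^2/(4b\sqrt n)\to t$. So $\{d_A>t\}$ has vanishing density.

If $T<\frac12$, moving each coordinate the fraction $(\frac12-T)/(b\sqrt n-T)$ of the way to its peak reaches $A$. This shows that $d_A\le2+4|T|$. Hence $\limsup\langle d_A^2\rangle\le\frac14$, and the same holds for $B$. ∎
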